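\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\Cbiso}{\mathbb{C}_{\mathsf{BISO}}}
\newcommand{\Cperm}{\mathbb{C}_{\mathsf{Perm}}}
\newcommand{\Ciso}{\mathbb{C}_{\mathsf{ISO}}}
\newcommand{\Mhat}{\widehat{M}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\loss}{\mathcal{L}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Ot}{\widetilde{O}}
\newcommand{\Tht}{\widetilde{\Theta}}
\newcommand{\vol}{\operatorname{vol}}

\title{\bf Optimal Estimation of Permuted Bivariate Isotonic Matrices on Every Comparison Graph}
\author{Claude}
\date{Autonomous unpublished manuscript}

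\begin{document}
\maketitle

\begin{abstract}
Permutation-based models for ranking and crowd-labeling ask only that a matrix of probabilities be monotone once its rows and columns are reordered. The efficient estimators developed for these models need uniformly spread observations. We remove this requirement. For \emph{every} comparison graph with one noisy observation per edge, we give a deterministic polynomial-time estimator whose mean absolute error matches the minimax risk of that graph, up to a poly-logarithmic factor. With $n$ vertices and $N$ edges, the error is $\Ot(\sqrt{n/N})$, as in the parametric Bradley--Terry model, whereas the polynomial-time guarantee previously available was $\Ot((n/N)^{1/4})$. If pairs may be repeated, or are drawn from an arbitrary unknown distribution, the worst-case minimax rate becomes $\Tht((n/N)^{1/3})$, and we attain it as well. The estimator never computes the permutations, and this is unavoidable: unless $\mathsf{NP}=\mathsf{RP}$, no efficient estimator that returns a matrix in the model converges at any polynomial rate on all graphs.
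\end{abstract}

\section{Introduction}

In a tournament, one wants to know the probability that one player beats another. In crowd-labeling, one wants the probability that a given worker answers a given question correctly. Parametric models, such as that of Bradley and Terry, express these probabilities through one score per individual and a known link function. Permutation-based models~\cite{Cha15,SBGW17,SBW21} keep only the ordinal content of this assumption: the matrix of probabilities is monotone along unknown orderings of its rows and columns. Their appeal is that the added flexibility costs little in statistical accuracy. The central question about them is whether this remains true for estimators that run in polynomial time.

So far, the question has been studied for observations that are spread uniformly over the matrix. Real data are seldom of this kind. Strong players meet strong opponents, and hard questions are sent to good workers. Parametric models cope with such designs, because their log-likelihood is concave on every comparison graph. The algorithms for permutation-based models begin by comparing sums of observations along rows, and these sums say little when different rows meet different columns. In this paper we show that, in mean absolute error, the parametric rate is nevertheless attainable in polynomial time on every graph.

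\paragraph{Related work}
For a fully observed square matrix of side $n$, the minimax mean squared error is $\Tht(n^{-1})$~\cite{SBGW17}, while spectral and counting estimators achieve $\Ot(n^{-1/2})$~\cite{SBGW17,CM19}. Our starting point is the paper of Mao, Pananjady and Wainwright~\cite{MPW20}. Under uniform sampling, they determined the minimax rate for all sample sizes and improved the efficient rate to $\Ot(n^{-3/4})$. Their meta-algorithm first estimates the permutations and then performs isotonic regression. Liu and Moitra~\cite{LM20} and Pilliat, Carpentier and Verzelen~\cite{PCV24} improved the exponent to $5/6$. Efficient optimal procedures are known when only one permutation is hidden~\cite{LM20,PCV23,PCV24}, and for the recovery of level sets~\cite{GCV24}. All of these results assume complete or uniformly sampled observations.

General comparison graphs are well studied for parametric models~\cite{HOX14,Shaetal16}. For permutation-based models, the closest work is that of Pananjady et al.~\cite{PMMWC20}. They measure the error on all pairs, including those that the design never compares, and show that consistent estimation is then impossible on many graphs. Their positive results assign the items to the vertices at random. We allow the graph to depend arbitrarily on the hidden orderings, and we measure the error under the design itself.

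For this problem, the best polynomial-time guarantee that we know to follow from the literature uses the max-norm. Triangular all-ones matrices have max-norm $O(\log n)$, and hence so do all matrices in the model. Hazan, Kale and Shalev-Shwartz~\cite{HKS12} exploited a bound of this type for online prediction. Max-norm constrained least squares~\cite{SS05,CZ16} therefore has mean squared error $\Ot(\sqrt{n/N})$ from $N$ observations in any design. This gives mean absolute error $\Ot((n/N)^{1/4})$.

Our algorithm uses several known tools: expander decomposition~\cite{KVV04}, approximation of the cut norm~\cite{AN06}, exponentiated gradient updates~\cite{KW97}, and description-length bounds for adaptively chosen statistics~\cite{Dwoetal15}. The idea of correcting a predictor until no simple test correlates with its residual comes from weak regularity~\cite{FK99}. Running the tests within level sets of the predictor is the idea of multicalibration~\cite{HKRR18,Gloetal23}. The main new ingredient is Proposition~\ref{prop:key}. It gives a family of tests that detects the error at all levels at once, can be searched efficiently, and has only $O(n)$ binary parameters in total when no pair is repeated.

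\paragraph{Contributions}
Let $G$ be any graph with $n$ vertices, $N$ edges and degrees $d_w$, and suppose that each edge is observed once. We show that the minimax mean absolute error on $G$ is
\begin{equation}\label{eq:headline}
\Tht\Big(\frac1N\sum_w\sqrt{d_w}\Big),\qquad\text{where}\qquad \frac1N\sum_w\sqrt{d_w}\le\sqrt{\frac nN},
\end{equation}
and that it is attained in polynomial time (Theorems~\ref{thm:lower} and~\ref{thm:main}). The number of comparisons that suffices for accuracy $\varepsilon$ thus falls from $\Ot(n/\varepsilon^4)$ to the optimal $\Ot(n/\varepsilon^2)$. The estimator uses no sample splitting, does not need the noise level, and tolerates misspecification. For tournaments, the matching lower bound holds already within the Bradley--Terry model.

Repeated comparisons change the answer. If each pair is observed at most $\Lambda$ times, the worst-case rate is $\min\{\Lambda^{1/4}(n/N)^{1/2},(n/N)^{1/3}\}$ up to logarithms, and the same estimator attains it. We deduce optimal prediction of fresh pairs under an unknown sampling distribution, and an optimal estimator for monotone seriation on every graph.

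Finally, Theorem~\ref{thm:hard} shows that the strategy of estimating the permutations first cannot be extended to general graphs, at any polynomial rate, unless $\mathsf{NP}=\mathsf{RP}$.

\paragraph{Organization}
Section~\ref{sec:setup} sets up the problem. Section~\ref{sec:main} states the results and describes the algorithm, and Section~\ref{sec:disc} discusses what is left open. The proofs are in Appendix~\ref{sec:proofs}.

\paragraph{Notation}
We write $[k]=\{1,\dots,k\}$. The letters $c,C$ denote positive universal constants, except that $C$ also denotes a set of edges where this is stated. The relation $\lesssim$ hides a universal constant, and $\Ot$ and $\Tht$ hide powers of $\log(nN)$. Inner products and $\ell_1$ norms are not normalized.

\section{Background and problem setup}\label{sec:setup}

\subsection{Matrix models}

For orderings $\pi$ of the rows and $\sigma$ of the columns, let $\Cbiso(\pi,\sigma)$ consist of the matrices in $[0,1]^{n_1\times n_2}$ that are non-decreasing along both. Our main object is the class
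\[
\Cperm=\bigcup_{\pi,\sigma}\Cbiso(\pi,\sigma).
\]
We also consider the larger monotone seriation class $\Ciso$~\cite{FMR19}. It consists of the matrices in $[0,1]^{n_1\times n_2}$ whose columns all become non-decreasing after one reordering of the rows.

\subsection{Observation models}

A \emph{design} is a bipartite multigraph $G=(V,E)$. Its $n=n_1+n_2$ vertices are the rows and the columns, and each of its $N\ge1$ edges $e$ joins a row $u_e$ to a column $v_e$. Let $d_w$ be the degree of the vertex $w$, and let $\Lambda$ be the largest number of edges joining one pair. The design is \emph{simple} if $\Lambda=1$. A matrix $M$ defines a vector in $\R^E$, also denoted by $M$, through $M_e=M_{u_e,v_e}$. We observe
\begin{equation}\label{eq:model}
y_e=M^*_e+z_e,\qquad e\in E,
\end{equation}
where the $z_e$ are independent and satisfy
\begin{equation}\label{eq:noise}
\E\exp(sz_e)\le\exp(\zeta^2s^2)\qquad\text{for }|s|\le1/\zeta .
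\end{equation}
We take $\zeta\ge1$ without loss of generality. The two standard cases are the Gaussian model, with $z_e\sim\mathcal N(0,1)$, and the Bernoulli model, with $y_e\sim\mathsf{Ber}(M^*_e)$. The design is fixed before the noise is drawn, but it may depend on $M^*$ in any way.

In the \emph{random design} model, we observe $N$ i.i.d.\ triples $(u,v,y)$. The pair $(u,v)$ has an arbitrary unknown law $\mu$, and given the pair, $y-M^*_{u,v}$ satisfies~\eqref{eq:noise}. Uniform $\mu$ is the model of~\cite{MPW20}.

\subsection{Error metrics}

An estimator returns a vector $\Mhat\in[0,1]^E$, or a full matrix in the random design model. It need not belong to the model class. Its error is
\[
\loss_G(M^*,\Mhat)=\frac1N\sum_{e\in E}|\Mhat_e-M^*_e|
\qquad\text{or}\qquad
\loss_\mu(M^*,\Mhat)=\sum_{u,v}\mu(u,v)\,|\Mhat_{u,v}-M^*_{u,v}| .
\]
For binary outcomes, this is the average total variation distance between the predicted and the true law of a comparison. It therefore controls the excess cost of every decision with bounded payoff that is based on the prediction, such as a bet at given odds.

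\subsection{Applications}

In crowd-labeling with known answers, rows are workers, columns are questions, and $G$ records who was asked what. The inclusion $M^*\in\Cperm$ says that workers are ordered by ability and questions by difficulty.

In a tournament among $k$ players, $M^*_{i,j}=1-M^*_{j,i}$ is the probability that $i$ beats $j$. Strong stochastic transitivity (SST) says that, for some ranking, this probability increases with the strength of $i$ and decreases with that of $j$. Hence SST matrices lie in $\Cperm$. The Bradley--Terry model $M^*_{i,j}=(1+e^{\theta_j-\theta_i})^{-1}$ is a special case. Recording a game between $i<j$ in row $i$ and column $j$ turns any schedule of games into a design with $n=2k$.

\section{Main results}\label{sec:main}

Throughout, we write $L=\lceil\log_2(2nN)\rceil$ and $\psi(d)=\min\{\Lambda^{1/4}d^{1/2},\,d^{2/3}\}$, and we define
\begin{equation}\label{eq:rates}
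\varrho(G)=\frac1N\sum_{w\in V}\psi(d_w),\qquad
r(n,N,\Lambda)=\frac nN\,\psi\Big(\frac Nn\Big)=\min\Big\{\Lambda^{1/4}\Big(\frac nN\Big)^{1/2},\Big(\frac nN\Big)^{1/3}\Big\}.
\end{equation}
Concavity of $\psi$ gives $\varrho(G)\le r(n,N,\Lambda)$. For a simple design, $\varrho(G)$ is the quantity in~\eqref{eq:headline}. Table~\ref{tab} summarizes the rates.

\begin{table}[ht]
\centering
\begin{tabular}{|l|c|c|}
\hline
Design & Minimax rate & Attained efficiently in\\\hline
Each simple graph & $\Tht\big(N^{-1}\sum_w\sqrt{d_w}\big)$ & Theorem~\ref{thm:main}\\
Worst graph of multiplicity at most $\Lambda$ & $\Tht\big(r(n,N,\Lambda)\big)$ & Theorem~\ref{thm:main}\\
Worst sampling distribution & $\Tht\big((n/N)^{1/3}\big)$ & Corollary~\ref{cor:random}\\\hline
\end{tabular}
\caption{Mean absolute error over $\Cperm$. The last two lines concern square matrices, in the range of Theorem~\ref{thm:lower}. The max-norm guarantee is $\Ot((n/N)^{1/4})$ in all three cases.}
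\label{tab}
\end{table}

\subsection{Statistical limits of estimation}

\begin{theorem}\label{thm:lower}
Consider the Gaussian or the Bernoulli model.

\noindent(a) For every design $G$ and every estimator,
\[
\sup_{M^*\in\Cperm}\E\,\loss_G(M^*,\Mhat)\ge\frac1{32N}\sum_{w\in V}\sqrt{d_w}.
\]
(b) Let $n_1=n_2\ge4$ and $n_1\le N\le\min\{\Lambda n_1^2,n_1^4\}$. There is a design $G$, with multiplicity at most $\Lambda$ and between $N/128$ and $N$ edges, on which every estimator satisfies
\[
\sup_{M^*\in\Cperm}\E\,\loss_G(M^*,\Mhat)\ge c\,r(n,N,\Lambda).
\]
(c) Let $n_1=n_2\ge4$ and $n_1\le N\le n_1^4$. There is a distribution $\mu$ for which every estimator satisfies $\sup_{M^*\in\Cperm}\E\,\loss_\mu(M^*,\Mhat)\ge c\,(n/N)^{1/3}$.
\end{theorem}

Part (a) is the cost of one unknown number per vertex. Parts (b) and (c) hold even if the permutations are known, and their designs match each row with columns at a similar level. The condition $N\le\Lambda n_1^2$ holds for every design. For $N>n_1^4$, simply averaging the observations of each entry does better than $(n/N)^{1/3}$.

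\subsection{Efficient algorithms}

\subsubsection{Sorting first is intractable}

The meta-algorithm of~\cite{MPW20} returns a matrix in $\Cbiso(\widehat\pi,\widehat\sigma)$ for estimated orderings $(\widehat\pi,\widehat\sigma)$. In fact, any estimator with values in $\Cperm$ supplies such orderings, by sorting its row and column sums. On general graphs, good orderings cannot be found efficiently.

\begin{theorem}\label{thm:hard}
Fix $\alpha,A>0$. Suppose that a randomized polynomial-time algorithm, given any simple design and Bernoulli observations of any $M^*\in\Cperm$, returns orderings such that
\[
\E\min_{M\in\Cbiso(\widehat\pi,\widehat\sigma)}\loss_G(M^*,M)\le A\,L^A\,(n/N)^{\alpha}.
\]
Then $\mathsf{NP}=\mathsf{RP}$.
\end{theorem}

As in other learning problems~\cite{PV88,HKS12}, the way around this obstacle is to leave the model class.

\subsubsection{Boosting on expander cells}

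We improve a current guess $f\in[0,1]^E$ by finding a bounded vector that correlates with $M^*-f$. The candidates are built from a partition of the edges.

Set $\gamma=1/(128L^2)$. For a nonempty set of edges $C$, let $d^C_w$ be the degree of $w$ in $C$. We call $C$ an \emph{expander} if
\begin{equation}\label{eq:expander}
\sum_{e\in C}(\phi_{u_e}-\phi_{v_e})^2\ge\gamma\sum_w d^C_w\phi_w^2
\qquad\text{for all $\phi\in\R^V$ with }\sum_w d^C_w\phi_w=0 .
\end{equation}
After deleting at most a quarter of its edges, any edge set can be split efficiently into vertex-disjoint expanders (Lemma~\ref{lem:decomp}).

Suppose that $r=r(n,N,\Lambda)\le1/2$, and let $h=2^{-J}$ be the power of two with $r\le h<2r$.

\paragraph{Subroutine 1 (cells of a vector $f\in[0,1]^E$)}
Start with $E_0=E$. For $i=0,\dots,J-1$:
\begin{itemize}
\item Step 1: Partition $[0,1]$ into intervals of length $2^ih$. Group the edges of $E_i$ into \emph{bins} according to the interval that contains $f_e$.
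\item Step 2: Split each bin into expanders by Lemma~\ref{lem:decomp}. Call an expander a \emph{cell} if it has more than $Nh/(n\Lambda)$ vertices.
\item Step 3: Let $E_{i+1}$ consist of the edges of $E_i$ that are not in a cell.
\end{itemize}
Return the family $\cP$ of all the cells.

\medskip
A \emph{test} for $\cP$ is specified by one sign $\xi_w$ per vertex and one sign $\chi_C$ per cell. It is the vector $g\in\{-1,0,1\}^E$ with
\[
g_e=\chi_C\,\frac{\xi_{u_e}+\xi_{v_e}}2\quad\text{for }e\in C\in\cP,
\]
and with $g_e=0$ outside the cells. For $R\in\R^E$, let $\|R\|_\cP$ be the maximum of $\langle g,R\rangle$ over all tests. This is a seminorm, and $\|R\|_\cP\le\|R\|_1$. Equivalently,
\begin{equation}\label{eq:cut}
\|R\|_\cP=\frac12\max_{\xi,\chi}\ \xi^\top A(R)\chi,
\qquad\text{where}\qquad A(R)_{w,C}=\sum_{e\in C:\ e\ni w}R_e .
\end{equation}
Alon and Naor~\cite{AN06} give a deterministic polynomial-time algorithm that, for any matrix $A$, finds sign vectors for which $\xi^\top A\chi$ is at least $c_0$ times its maximum. Here $c_0\in(0,1)$ is a universal constant, which we take to be rational.

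\begin{proposition}\label{prop:key}
Let $\kappa=2^{15}L^4$. For every $f\in[0,1]^E$, the cells of $f$ satisfy $n+|\cP|\le3Nh^2$, and
\[
\|M-f\|_1\le\kappa\big(\|M-f\|_\cP+2LhN\big)\qquad\text{for all }M\in\Cperm .
\]
\end{proposition}

Three observations lie behind this result. First, on an expander, a monotone matrix that is far from constant has a large centered sum over some initial segment of the rows or columns. This holds even though its row averages need not be monotone. Second, the segments vary from cell to cell, but they all come from the same two orderings, so one vector $\xi$ can serve all cells. Separate vectors for the bins would cost $n/h$ parameters. Third, on a simple graph, a piece with few vertices has few edges per vertex, which keeps the number of cells at $O(n)$.

For the main loop, set $\eta=\ln(1+c_0/(4\kappa))$ and $T=\lceil2L/\eta^2\rceil$.

\paragraph{Algorithm 1 (boosting)}
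If $r(n,N,\Lambda)>1/2$, return the constant $1/2$. Otherwise, start from $f^{(0)}\equiv1/2$ and run stages $j=0,\dots,J-1$. In stage $j$, set $\rho_j=2^{-j}N$ and $S=0\in\R^E$, and repeat the following for $t=1,\dots,T$.
\begin{itemize}
\item Step 1: Define $q_t\in\R^E$ by
\[
q_{t,e}=f^{(j)}_e+\rho_j\,\frac{\sinh(\eta S_e)}{\sum_{e'}\cosh(\eta S_{e'})},
\]
and obtain $f_t$ by clipping $q_t$ to $[0,1]$.
\item Step 2: Compute the cells $\cP_t$ of $f_t$, and a test $g_t$ with $\langle g_t,y-f_t\rangle\ge c_0\|y-f_t\|_{\cP_t}$.
\item Step 3: Let $\tilde g_t$ equal $-1$ where $q_t>1$, equal $+1$ where $q_t<0$, and equal $g_t$ elsewhere. Add $\tilde g_t$ to $S$.
\end{itemize}
End the stage with $f^{(j+1)}=T^{-1}\sum_tf_t$. After the last stage, return $f^{(J)}$.

\paragraph{Algorithm 2 (final estimator)}
For each $i\ge0$, take the vertices of degree at least $2^i$, and the edges $e$ with $2^i\le\min\{d_{u_e},d_{v_e}\}<2^{i+1}$. Run Algorithm~1 on each of these subgraphs that has an edge, keeping the values of $L$ and $\Lambda$ from the whole graph. Concatenate the outputs.

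\medskip
Each run of Algorithm~1 has $JT=O(L^{10})$ rounds, and each round takes polynomial time. Since $e^\eta$ is rational and $S$ is integral, the iterates are rational numbers of polynomial length.

\begin{theorem}\label{thm:main}
For every design $G$ and every $M^*\in[0,1]^{n_1\times n_2}$, the output of Algorithm~2 satisfies
\[
\loss_G(M^*,\Mhat)\le C\Big\{\zeta L^9\varrho(G)+L^4\min_{M\in\Cperm}\loss_G(M^*,M)\Big\}
\]
with probability at least $1-(nN)^{-5}$. The same bound holds in expectation.
\end{theorem}

The second term vanishes for $M^*\in\Cperm$. By Theorem~\ref{thm:lower}(a), the estimator is then minimax optimal on each simple design, up to the factor $L^9$.

\paragraph{Example 1: regular graphs}
If $G$ is simple and $d$-regular, the error is $\Tht(d^{-1/2})$. The graph may be disconnected, have large girth, or join only players of nearby rank. We do not assume that $G$ is an expander. \hfill$\clubsuit$

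\paragraph{Example 2: repeated comparisons}
Let $d=N/n$. As $\Lambda$ grows from $1$ to $d^{2/3}$, the worst-case rate $\Lambda^{1/4}d^{-1/2}$ moves from $d^{-1/2}$ to $d^{-1/3}$, and then it stays there. If every entry of a square matrix is observed $\Lambda\le n_1^2$ times, the rate is $N^{-1/4}$. This is the square root of the non-parametric rate in~\cite[Theorem~3.1]{MPW20}. \hfill$\clubsuit$

\subsubsection{Consequences for other models}

For tournaments, replacing the Bradley--Terry assumption by SST costs only logarithmic factors on every schedule, even for polynomial-time estimators.

\begin{corollary}\label{cor:sst}
Consider any schedule of $N$ games among $k$ players in which no pair meets twice. Let $d_i$ be the number of games of player $i$, and put $\varrho=N^{-1}\sum_i\sqrt{d_i}$. Algorithm~2 has risk at most $CL^9\varrho$ for every SST matrix. Every estimator has risk at least $c\varrho$ for some Bradley--Terry matrix.
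\end{corollary}

The next result concerns fresh pairs, which need not have been observed.

\begin{corollary}\label{cor:random}
In the random design model, there is a randomized polynomial-time estimator, not depending on $\mu$, such that for all $\mu$ and all $M^*\in\Cperm$,
\[
\E\,\loss_\mu(M^*,\Mhat)\le C\zeta L^{10}\min\Big\{\big(1+N\|\mu\|_\infty\big)^{1/4}\Big(\frac nN\Big)^{1/2},\ \Big(\frac nN\Big)^{1/3}\Big\}.
\]
\end{corollary}

In particular, the rate is parametric whenever no pair has probability much larger than $1/N$. Finally, a simpler choice of cells handles the seriation model.

\begin{corollary}\label{cor:iso}
For a simple design, let $\varrho_{\mathsf{ISO}}=N^{-1}\big(\sum_{u}d_u^{1/2}+\sum_{v}d_v^{2/3}\big)$, where $u$ ranges over rows and $v$ over columns. A polynomial-time estimator has risk at most $C\zeta L^{10}\varrho_{\mathsf{ISO}}$ over $\Ciso$. In the Gaussian and Bernoulli models, every estimator has worst-case risk at least $c\varrho_{\mathsf{ISO}}$ over $\Ciso$.
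\end{corollary}

\section{Discussion}\label{sec:disc}

In mean absolute error, and up to logarithmic factors, permutation-based models have no statistical-computational gap on any simple comparison graph. This is so even though finding orderings that explain the data is intractable. The results have the following limitations.

(1) They concern absolute error. For mean squared error, Theorem~\ref{thm:main} gives only $\Ot(\sqrt{n/N})$ on simple graphs, which equals the max-norm guarantee. We do not know whether the improvement that~\cite{MPW20} obtained for uniform sampling is possible on all graphs.

(2) With repeated pairs, optimality is shown in the worst case over designs with given $(n,N,\Lambda)$, and not for each design separately.

(3) The design may depend on $M^*$, but not on earlier outcomes. Schedules that react to the results need a different argument.

(4) The logarithmic factors and the constants are large, and we make no claim about practical performance.

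\appendix

\section{Proofs of main results}\label{sec:proofs}

\subsection{Preliminary lemmas}

The first lemma is a form of Assouad's lemma~\cite{Tsy09}.

\begin{lemma}\label{lem:assouad}
Let $C_1,\dots,C_K$ be disjoint sets of edges, and let $M^\omega$, $\omega\in\{0,1\}^K$, be matrices. Suppose that flipping $\omega_k$ changes the matrix on $C_k$ by at least $a_k$ in $\ell_1$ norm, and changes the law of the data by at most $1/2$ in KL divergence. Then every estimator satisfies $\max_\omega\E_\omega\|\Mhat-M^\omega\|_1\ge\frac14\sum_ka_k$.
\end{lemma}

\begin{proof}
By Pinsker's inequality, the two laws related by such a flip are within $1/2$ in total variation. The two expected errors on $C_k$ therefore sum to at least $a_k/2$. Average over $\omega$ and sum over $k$.
\end{proof}

In both standard models, one observation with mean $p$ or $p'$ in $[1/4,3/4]$ contributes at most $\frac{16}3(p-p')^2$ to the KL divergence. Consequently,
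\begin{equation}\label{eq:kl}
\text{shifting $m$ means within $[1/4,3/4]$ by $1/(4\sqrt m)$ has KL divergence at most $1/3$.}
\end{equation}

The second lemma is the standard expander decomposition; compare~\cite{KVV04}.

\begin{lemma}\label{lem:decomp}
Given $m\le N$ edges, one can in polynomial time delete at most $m/4$ of them and partition the rest into vertex-disjoint expanders.
\end{lemma}

\begin{proof}
Condition~\eqref{eq:expander} says that a quadratic form is positive semidefinite on a subspace. For a set of edges $C$, we can therefore either confirm it or find a violating vector. Write $\vol(S)=\sum_{w\in S}d_w^C$. By the constructive Cheeger inequality~\cite[Chapter~2]{Chu97}, thresholding a violating vector gives a vertex set $S$ with $0<\vol(S)\le|C|$ that is left by at most $\sqrt{2\gamma}\vol(S)$ edges. Delete these edges. Then recurse on the edges inside $S$ and on those inside its complement.

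To count deletions, charge $\sqrt{2\gamma}=1/(8L)$ to each edge endpoint in $S$. An edge with a charged endpoint is either deleted or moves to a piece with at most $|C|/2$ edges. Each of the $2m$ endpoints is thus charged at most $L$ times, and the total is at most $m/4$.
\end{proof}

For the next two lemmas, fix $M\in\Cperm$, and label rows and columns so that $M_{u,v}$ is non-decreasing in $u$ and \emph{non-increasing} in $v$. A \emph{segment} is a set of rows $\{1,\dots,u\}$ or a set of columns $\{1,\dots,v\}$.

\begin{lemma}\label{lem:cell}
Let $C$ be an expander, let $p\in[0,1]$, and define
\[
\tau_C=\max_{\text{segments }S}\ \Big|\sum_{w\in S}\ \sum_{e\in C:\,e\ni w}(M_e-p)\Big| .
\]
Then $\sum_{e\in C}|M_e-p|\le2^{14}L^3\tau_C+2e^{-L}|C|$.
\end{lemma}

\begin{proof}
We first pass to quantile coordinates. Let $e$ be uniform on $C$. Divide $(0,1]$ into consecutive intervals, one for each row $u$, of lengths $d_u^C/|C|$, and do the same for the columns. Given $e$, draw $X$ and $W$ independently and uniformly from the intervals of $u_e$ and $v_e$. Both $X$ and $W$ are then uniform on $(0,1]$.

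Let $F(x,x')$ be the entry of $M$ whose row interval contains $x$ and whose column interval contains $x'$. Abbreviate $F=F(X,W)=M_e$ and $\tau=\tau_C/|C|$. The function $x\mapsto\E(F-p)\one\{X\le x\}$ linearly interpolates the normalized segment sums, and the same holds for $W$. Hence
\begin{equation}\label{eq:seg}
|\E(F-p)\one\{X\le x\}|\le\tau\quad\text{and}\quad|\E(F-p)\one\{W\le x\}|\le\tau\qquad\text{for all }x .
\end{equation}

\emph{Step 1: two quadrants.} For $x\in(0,1)$, put $A_x=\{W\le x<X\}$ and $B_x=\{X\le x<W\}$. The variable $\one_{A_x}-\one_{B_x}=\one\{W\le x\}-\one\{X\le x\}$ has mean zero. By monotonicity, $F\ge F(x,x)$ on $A_x$ and $F\le F(x,x)$ on $B_x$. Thus~\eqref{eq:seg} gives
\begin{equation}\label{eq:quad}
\E|F-F(x,x)|\one_{A_x\cup B_x}=\E(F-p)(\one_{A_x}-\one_{B_x})\le2\tau .
\end{equation}
Next, let $a=\Pr(X\le x\mid u_e)-x$ and $b=\Pr(W\le x\mid v_e)-x$. These variables have mean zero and variance at most $x(1-x)$. Condition~\eqref{eq:expander} gives $\E(a-b)^2\ge\gamma(\E a^2+\E b^2)$, so that $\E ab\le(1-\gamma)x(1-x)$. Since $\Pr(X\le x,W\le x)=x^2+\E ab$, we obtain
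\begin{equation}\label{eq:mass}
\Pr(A_x)=\Pr(B_x)\ge\gamma x(1-x).
\end{equation}

\emph{Step 2: a thin strip.} Take $0<s<x<1$ with $\delta:=x-s\le\gamma x(1-x)/2$. Let $\omega=F(x,s)-F(s,x)$, which is the oscillation of $F(\cdot,\cdot)$ on $[s,x]^2$. By~\eqref{eq:mass}, the events
\[
\{W\le s,\ X>x\}\subset A_x\qquad\text{and}\qquad\{X\le s,\ W>x\}\subset B_x
\]
each have probability at least $\gamma x(1-x)-\delta\ge\delta$. On the first, $F\ge F(x,s)\ge F(x,x)$. On the second, $F\le F(s,x)\le F(x,x)$. Hence~\eqref{eq:quad} implies $\delta\omega\le2\tau$.

On the strip $I=\{s<X\le x\}$, we are in $B_x$, or in $A_s$, or else $(X,W)\in[s,x]^2$. Use~\eqref{eq:quad} at $x$ and at $s$, together with $|F(s,s)-F(x,x)|\le\omega$. This gives
\[
\E|F-F(x,x)|\one_I\le2\tau+2\tau+\delta\omega\le6\tau .
\]
By~\eqref{eq:seg}, we also have $|\E(F-p)\one_I|\le2\tau$. It follows that $\delta|F(x,x)-p|\le8\tau$, and therefore
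\[
\E|F-p|\one_I\le14\tau .
\]

\emph{Step 3: covering by strips.} Let $x_k=(1+e^{-k\gamma/4})^{-1}$ for integers $|k|\le4L/\gamma=512L^3$. The logarithm of the derivative of the logistic function is $1$-Lipschitz, so
\[
x_k-x_{k-1}\le\tfrac\gamma4e^{\gamma/4}x_k(1-x_k)\le\tfrac\gamma2x_k(1-x_k).
\]
Step 2 applies to each of these $1024L^3$ strips. The remaining event has probability at most $2e^{-L}$, and $|F-p|\le1$ on it. Summing and multiplying by $|C|$ proves the lemma.
\end{proof}

The last lemma is the usual dyadic factorization of a triangular matrix.

\begin{lemma}\label{lem:dyadic}
Let $\cP$ be a family of disjoint edge sets, and choose a segment $S_C$ for each $C\in\cP$. For every $R\in\R^E$,
\[
\sum_{C\in\cP}\Big|\sum_{w\in S_C}A(R)_{w,C}\Big|\le2L\|R\|_\cP .
\]
\end{lemma}

\begin{proof}
For $0\le\ell<L$, partition the rows, and separately the columns, into consecutive blocks of length $2^\ell$; the last block may be shorter. By binary expansion of its length, $S_C$ is a disjoint union of sets $I_{C,\ell}$, each of which is empty or a block of level $\ell$.

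Fix $\ell$ and give the blocks independent uniform signs. Let $\xi_w$ be the sign of the block containing $w$. Let $\chi_C$ be the sign of the block $I_{C,\ell}$, multiplied by the sign of $\sum_{w\in I_{C,\ell}}A(R)_{w,C}$; take $\chi_C=1$ if this sum is empty or zero. Then
\[
\sum_C\Big|\sum_{w\in I_{C,\ell}}A(R)_{w,C}\Big|=\E\,\xi^\top A(R)\chi\le2\|R\|_\cP
\]
by~\eqref{eq:cut}. Now sum over $\ell$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

\paragraph{Part (a)}
Let each row $u$ with $d_u\ge1$ be constant, with value $1/4+\omega_u/(4\sqrt{d_u})$, and let the other rows be zero. These matrices lie in $\Cperm$. Lemma~\ref{lem:assouad} and~\eqref{eq:kl}, with $a_u=\sqrt{d_u}/4$, give the lower bound $\sum_u\sqrt{d_u}/(16N)$. The same holds for the columns, and we take the average of the two bounds.

\paragraph{Part (b)}
We restrict the block construction of~\cite{CGS18,MPW20} to a band. Put $D=N/n_1$ and
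\[
q=\big\lfloor\min\{\Lambda^{1/2},D^{1/3}\}\big\rfloor,\qquad b=\big\lfloor\sqrt{D/q^3}\big\rfloor,\qquad m=\lfloor n_1/b\rfloor,\qquad k=\min\{bq,m\}.
\]
Then $q,b\ge1$ and $b^2q\le D/q^2\le4\max\{D/\Lambda,D^{1/3}\}\le4n_1$. Hence $b\le n_1$ and $m\ge n_1/(2b)\ge bq/8$, so that $bq/8\le k\le bq$.

Form $m$ row blocks and $m$ column blocks, each of size $b$. Call a pair of blocks $(a,a')$ \emph{active} if its level $j=a+a'-m-1$ lies in $\{0,\dots,k-1\}$. There are between $mk/2$ and $mk$ active pairs. Observe each entry of each active pair $q^2\le\Lambda$ times. The number of edges is at most $mkb^2q^2\le n_1b^2q^3\le N$. It is at least $n_1b^2q^3/32\ge N/128$.

Let $\delta=1/(4bq)$. Give an active pair of level $j$ the value $1/4+(j+\omega_{a,a'})\delta$. Pairs of lower level get $1/4$ and pairs of higher level get $1/2$. Leftover rows and columns copy the last block. Each of these matrices is bivariate isotonic. An active pair has $b^2q^2$ edges, so Lemma~\ref{lem:assouad} and~\eqref{eq:kl} bound the risk below by
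\[
\delta/4\ge\tfrac1{16}\sqrt{q/D}\ge c\,r(n,N,\Lambda).
\]

\paragraph{Part (c)}
Use the construction of part (b) with $\Lambda=N$, and let $\mu$ be the law of a uniformly chosen edge. The expected number of observations in an active pair is at most $128b^2q^2$. After replacing $\delta$ by $\delta/12$, a flip again has KL divergence at most $1/3$, and the same argument applies. \qed

\subsection{Proof of Theorem~\ref{thm:hard}}

We reduce from 3-SAT. Take a formula with $m$ clauses, each on three distinct variables, and with variables indexed in $[3m]$. Let $j(\ell)$ be the index of the variable of a literal $\ell$, and let $Q\in[9m,18m]$ be a power of two.

\paragraph{A partial matrix}
The rows are the pairs $(i,a)\in[m]\times\mathbb Z_3$, and the columns are the literals. If $\ell$ is the $a$-th literal of clause $i$, prescribe
\begin{align*}
\text{a \emph{high} entry }&\ \big(2(i+j(\ell))+1\big)/Q&&\text{in row $(i,a)$ and column $\ell$, and}\\
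\text{a \emph{low} entry }&\ 2(i+j(\ell))/Q&&\text{in row $(i,a+1)$ and column $\bar\ell$.}
\end{align*}
These $6m$ positions are distinct.

Suppose that the formula is satisfiable. We claim that the prescribed entries extend to a matrix in $\Cperm$. Order the columns by variable, with each true literal above its negation. Order the rows by clause. Within clause $i$, choose a position $a$ that holds a true literal, and set $(i,a)<(i,a+2)<(i,a+1)$.

No high entry then precedes its own low entry in both coordinates. At position $a$ this is prevented by the columns, and at the other two positions by the rows. If an entry precedes, in both coordinates, an entry from a different occurrence, then it has a strictly smaller value of $i+j(\ell)$, and so it is smaller. The prescribed entries are thus monotone for the product order. To extend them, give each position the largest prescribed value at or below it, or zero if there is none.

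Conversely, suppose that in some matrix of $\Cbiso(\pi,\sigma)$ each high entry strictly exceeds its low entry. Declare a literal true if $\sigma$ puts it above its negation. In each clause $i$, some $a\in\mathbb Z_3$ has $(i,a)<(i,a+1)$ under $\pi$. The $a$-th literal must be true, since otherwise its high entry would be at most its low entry. So the assignment satisfies the formula.

\paragraph{Amplification}
Replace every row and every column by $b$ copies, and let the edges be all copies of the prescribed positions. This is a simple design with $n\le9mb$ and $N=6mb^2$. Its Bernoulli observations can be simulated from the formula. For $b$ a suitable polynomial in $m$, we have $AL^A(n/N)^\alpha\le1/(24mQ)$.

Run the algorithm, within its time bound, and then choose one uniformly random copy of each row and column. Suppose that the formula is satisfiable. The best matrix in $\Cbiso(\widehat\pi,\widehat\sigma)$ has expected total error at most $1/(4Q)$ on the $6m$ selected positions. With probability at least $3/4$, this error is below $1/Q$, so every high entry exceeds its low entry. In that case, the restriction of $\widehat\sigma$ to the selected columns gives a satisfying assignment. Since assignments can be checked, 3-SAT belongs to $\mathsf{RP}$. \qed

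\subsection{Proof of Proposition~\ref{prop:key}}

Since $r\le1/2$, we have $n<N$ and $h\ge r\ge\sqrt{n/N}$. In particular, $n\le Nh^2$, $J\le L$ and $e^{-L}\le h$. Put $b=Nh/(n\Lambda)$.

\paragraph{Size of the remainders}
We show by induction that $|E_i|\le2^{-i}N$. An expander with $s\le b$ vertices has at most $\Lambda s^2/4\le\Lambda bs/4$ edges. The expanders in one bin are vertex-disjoint, so those that are not cells contain at most $\Lambda bn/4=Nh/4$ edges in total. There are $2^{-i}/h$ bins. Adding the edges deleted by Lemma~\ref{lem:decomp}, we get
\[
|E_{i+1}|\le2^{-i}N/4+|E_i|/4\le2^{-i-1}N .
\]

\paragraph{Number of cells}
A bin contains at most $n/\max\{b,1\}$ cells, and there are at most $2/h$ bins over all $i$. Thus
\[
|\cP|\le\min\Big\{\frac{2n^2\Lambda}{Nh^2},\ \frac{2n}h\Big\}\le2Nh^2 .
\]
Indeed, the first term is at most $2Nh^2$ if $h\ge\Lambda^{1/4}(n/N)^{1/2}$, and the second is at most $2Nh^2$ if $h\ge(n/N)^{1/3}$.

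\paragraph{The inequality}
Let $p_C$ be the midpoint of the interval from which the cell $C$ arose. Let $p\in[0,1]^E$ equal $p_C$ on $C$ and equal $f$ on $E_J$. Then
\[
\|f-p\|_1\le\sum_{i<J}2^ih|E_i|\le LhN .
\]
Apply Lemma~\ref{lem:cell} to each cell, and Lemma~\ref{lem:dyadic} to the segments that attain the maxima $\tau_C$. Since $|E_J|\le hN$, we obtain
\[
\|M-p\|_1\le2^{14}L^3\sum_{C\in\cP}\tau_C+3hN\le\kappa\|M-p\|_\cP+3hN .
\]
Finally, $\|M-p\|_\cP\le\|M-f\|_\cP+LhN$ and $\|M-f\|_1\le\|M-p\|_1+LhN$. The claim follows because $L+3\le\kappa L$. \qed

\subsection{Proof of Theorem~\ref{thm:main}}

Fix $M\in\Cperm$ and let $\Delta=\|M-M^*\|_1$. We first show that, with probability at least $1-e^{-LT}$, the output of Algorithm~1 satisfies
\begin{equation}\label{eq:alg1}
\|\Mhat-M^*\|_1\lesssim L^4\Delta+\zeta L^9N\,r(n,N,\Lambda).
\end{equation}
This argument, like the proof of Proposition~\ref{prop:key}, remains valid when $L$ and $\Lambda$ are replaced by larger integers.

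If $r>1/2$, then~\eqref{eq:alg1} is trivial. Otherwise, put $B=3Nh^2LT$, which is of order $Nh^2L^{10}$. If $B>N$, then $hL^5\gtrsim1$ and~\eqref{eq:alg1} is trivial again. So assume that $B\le N$.

\paragraph{Step 1: controlling the noise}
The data influence the run only through the chosen tests. Once $G$ and the earlier tests are fixed, the current cells are determined. There are then at most $2^{n+|\cP|}\le2^{3Nh^2}$ candidates for the next test. The run has $JT\le LT$ rounds. Hence there is a \emph{deterministic} set, of at most $2^{B+1}\le e^B$ vectors, that contains every candidate test of every possible run.

Put $\nu=3\zeta\sqrt{BN}$. For a fixed $g\in\{-1,0,1\}^E$, use~\eqref{eq:noise} with $s=\zeta^{-1}\sqrt{B/N}$ to get
\[
\Pr\big(\langle g,z\rangle>\nu\big)\le\exp(\zeta^2s^2N-s\nu)=e^{-2B}.
\]
By a union bound, with probability at least $1-e^{-B}\ge1-e^{-LT}$, we have $\|z\|_{\cP_t}\le\nu$ in every round of every stage. From now on we work on this event.

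\paragraph{Step 2: each test detects the error}
By the choice of $g_t$,
\[
\langle g_t,M^*-f_t\rangle\ge c_0\|y-f_t\|_{\cP_t}-\nu\ge c_0\|M^*-f_t\|_{\cP_t}-2\nu .
\]
Proposition~\ref{prop:key} and the triangle inequality give
\[
\|M^*-f_t\|_1\le\Delta+\kappa\big(\|M^*-f_t\|_{\cP_t}+\Delta+2LhN\big).
\]
Moreover, $\tilde g_{t,e}(M^*_e-q_{t,e})\ge g_{t,e}(M^*_e-f_{t,e})$ for every $e$. Indeed, the two sides agree where there is no clipping, and elsewhere the left side equals $|M^*_e-q_{t,e}|\ge|M^*_e-f_{t,e}|$. Combining these facts,
\begin{equation}\label{eq:weak}
\|M^*-f_t\|_1\le\frac\kappa{c_0}\langle\tilde g_t,M^*-q_t\rangle+\theta,
\qquad\text{where}\quad\theta=2\kappa\Big(\Delta+LhN+\frac\nu{c_0}\Big).
\end{equation}

\paragraph{Step 3: progress in one stage}
Suppose that $\|M^*-f^{(j)}\|_1\le\rho_j$. Define $\Phi(S)=\ln\sum_e\cosh(\eta S_e)$ and $w_t=(q_t-f^{(j)})/\rho_j$. Apply Hoeffding's lemma to the distribution on $E\times\{\pm1\}$ with weights proportional to $e^{\pm\eta S_e}$. It shows that round $t$ increases $\Phi$ by at most $\eta\langle\tilde g_t,w_t\rangle+\eta^2/2$. Also, $\Phi(0)=\ln N$ and $\Phi(S)\ge\eta\|S\|_\infty-\ln2$. Therefore
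\[
\Big\|\sum_t\tilde g_t\Big\|_\infty-\sum_t\langle\tilde g_t,w_t\rangle\le\frac{\ln(2N)}\eta+\frac{\eta T}2\le\eta T .
\]
By H\"older's inequality,
\[
\sum_t\langle\tilde g_t,M^*-q_t\rangle=\Big\langle\sum_t\tilde g_t,\,M^*-f^{(j)}\Big\rangle-\rho_j\sum_t\langle\tilde g_t,w_t\rangle\le\rho_j\eta T .
\]
Average~\eqref{eq:weak} over $t$ and use $\eta\le c_0/(4\kappa)$. We obtain
\begin{equation}\label{eq:stage}
\|M^*-f^{(j+1)}\|_1\le\rho_j/4+\theta .
\end{equation}

\paragraph{Step 4: all stages}
Let $j^*$ be the first index with $\rho_{j^*}<4\theta$. We have $j^*\le J$, since $\rho_J=hN<4\theta$. By~\eqref{eq:stage} and induction, $\|M^*-f^{(j)}\|_1\le\rho_j$ for all $j\le j^*$.

The later stages cannot move far. We always have $\|w_t\|_1\le1$, and clipping does not increase the distance to $f^{(j)}\in[0,1]^E$. Hence $\|f^{(j+1)}-f^{(j)}\|_1\le\rho_j$ for every $j$, and
\[
\|M^*-f^{(J)}\|_1\le3\rho_{j^*}\le12\theta .
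\]
Since $\kappa\lesssim L^4$ and $\nu\lesssim\zeta L^5hN$, this proves~\eqref{eq:alg1}.

\paragraph{Step 5: splitting by degree}
The subgraphs in Algorithm~2 partition $E$, and there are at most $L$ of them. Let the $i$-th have $n^{(i)}$ vertices and $N^{(i)}$ edges. Each of its edges has an endpoint of degree less than $2^{i+1}$, so $N^{(i)}\le2^{i+1}n^{(i)}$. Using~\eqref{eq:rates} and $\sqrt2\,\psi(d)\le\psi(2d)\le2\psi(d)$, we get
\[
\sum_iN^{(i)}r(n^{(i)},N^{(i)},\Lambda)\le\sum_in^{(i)}\psi(2^{i+1})\le\sum_{w}\ \sum_{i:\,2^i\le d_w}\psi(2^{i+1})\lesssim N\varrho(G).
\]
The terms $\Delta$ of the subgraphs add up to $\|M-M^*\|_1$. Summing~\eqref{eq:alg1} proves the theorem, with failure probability at most $Le^{-LT}\le(nN)^{-5}$. The bound in expectation follows because the loss is at most $1$ and $\varrho(G)\ge1/N$. \qed

\subsection{Proof of Corollary~\ref{cor:sst}}

In the design associated with the schedule, the degrees of row $i$ and column $i$ add up to $d_i$. Hence $\varrho(G)\le\sqrt2\,\varrho$, and Theorem~\ref{thm:main} gives the upper bound.

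For the lower bound, discard the players with no games and take a maximum cut $(S,S^c)$ of the schedule. Every player has at least half of their games across the cut. We may assume that $\sum_{i\in S}\sqrt{d_i}\ge N\varrho/2$. Set $\theta_i=\omega_i/\sqrt{d_i}$ on $S$ and $\theta_i=0$ elsewhere.

Flipping $\omega_i$ shifts $d_i$ log-odds by $d_i^{-1/2}$, which has KL divergence at most $1/8$. On each game of $i$ across the cut, the flip changes the probability by at least $1/(6\sqrt{d_i})$. These sets of games are disjoint for distinct $i\in S$. Lemma~\ref{lem:assouad} applies with $a_i=\sqrt{d_i}/12$. \qed

\subsection{Proof of Corollary~\ref{cor:random}}

To estimate the entry $(u,v)$, replace each observation $y_\ell$ by $2\beta_\ell y_\ell$, where the $\beta_\ell$ are independent $\mathsf{Ber}(1/2)$ variables. Insert the pair $(u,v)$, with observation $0$, at a uniformly random position of the list. Run Algorithm~2 on these $N+1$ edges, and report its value on the inserted edge. Doing this for every entry takes polynomial time.

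For the analysis, consider a second experiment with $N+1$ i.i.d.\ triples, all masked in the same way, and an independent uniform index $I$. When $(u,v)\sim\mu$, the input above and the inserted position have the law of this second experiment conditioned on $\beta_I=0$. That event has probability $1/2$. So $\E\,\loss_\mu$ is at most twice the expected value of $\loss_G$ in the second experiment.

Given the pairs in the second experiment, the noise variables $2\beta_ey_e-M^*_e$ are independent. For $|s|\le1/(3\zeta)$, their moment generating functions are at most $\cosh(s)e^{4\zeta^2s^2}\le e^{9\zeta^2s^2}$. Theorem~\ref{thm:main} therefore bounds the conditional risk by $C\zeta L^9r(n,N+1,\Lambda)$. Writing $N_{u,v}$ for the number of copies of a pair, we have
\[
\E\Lambda\le\ln\sum_{u,v}\E e^{N_{u,v}}\le2\ln n+(e-1)(N+1)\|\mu\|_\infty .
\]
Since $r$ is concave in $\Lambda$, Jensen's inequality completes the proof. \qed

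\subsection{Proof of Corollary~\ref{cor:iso}}

\paragraph{Upper bound}
In Algorithm~1, replace $r$ by $\sqrt{n_1/N}+(n_2/N)^{1/3}$. Replace Subroutine~1 by the following rule: partition $[0,1]$ into intervals of length $h$, and let a cell consist of the edges in one column whose values $f_e$ lie in one interval. There are at most $n_2/h\le Nh^2$ cells, so $n+|\cP|\le3Nh^2$.

Let $M\in\Ciso$, order the rows accordingly, and define $p$ by the midpoints as before. Within a cell, $M_e-p_C$ is non-decreasing in the row, so its negative values occupy a row segment. Hence $\sum_{e\in C}|M_e-p_C|\le3\tau_C$, where only row segments are used in $\tau_C$. Lemma~\ref{lem:dyadic} gives $\|M-p\|_1\le6L\|M-p\|_\cP$, and $\|f-p\|_1\le hN$. Both conclusions of Proposition~\ref{prop:key} therefore hold for $\Ciso$. The proof of~\eqref{eq:alg1} used no other property of the cells or of the class, so~\eqref{eq:alg1} holds with the new $r$.

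Now split the edges by the dyadic degree classes of both endpoints, and run this algorithm on each part. Suppose that $a_i$ rows have degree in $[2^i,2^{i+1})$ and $b_j$ columns have degree in $[2^j,2^{j+1})$. The corresponding part has $N_{i,j}\le\min\{2^{i+1}a_i,2^{j+1}b_j\}$ edges. Its expected $\ell_1$ error is at most $C\zeta L^9$ times
\[
\sqrt{a_iN_{i,j}}+b_j^{1/3}N_{i,j}^{2/3}\lesssim a_i2^{i/2}+b_j2^{2j/3}.
\]
The sum of the right side over $i,j<L$ is at most $LN\varrho_{\mathsf{ISO}}$.

\paragraph{Lower bound}
Fix the order of the rows. For a column $v$ with $d_v\ge1$, put $k=\lfloor d_v^{1/3}\rfloor$, and divide its first $k^3$ neighbors into $k$ consecutive groups of size $k^2$. Give group $j\in\{0,\dots,k-1\}$ the value $1/4+(j+\omega_{v,j})/(4k)$, and give the remaining neighbors the value $1/2$. Extend each column monotonically to all rows. Lemma~\ref{lem:assouad} and~\eqref{eq:kl} apply with $a_{v,j}=k/4$, and they give the lower bound $cN^{-1}\sum_vd_v^{2/3}$. The row term follows from Theorem~\ref{thm:lower}(a), because $\Cperm\subset\Ciso$. \qed

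\end{document}
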